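# Robust Planning for Linear Systems beyond Quadratic Costs: the Poles Determine the Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin planning for a linear system with unknown constant parameters, bounded disturbances, non-convex rewards and obstacles. Interval methods optimise a surrogate of this problem, whose conservatism persists however much computation is spent. We give a safe planner that removes this conservatism to any accuracy, and we determine the cost of doing so. Let $L$ bound the horizon, the inverse accuracy and the scale of the data. Every fixed affine family with poles in the closed left half-plane falls into one of four classes, according to the geometry of its controllable poles. Planning takes time $L^{O(1)}$, $\exp O(\log^2L)$ and $\exp O(\log^3L)$ in the first three. For two independent copies of any such family, the quasi-polynomial bounds are optimal under the Exponential Time Hypothesis, and the fourth class is NP-hard. In particular, steering a planar point mass with unknown friction has complexity $\exp\Theta(\log^3L)$. We also prove a tight trade-off between data and computation: for stable families, a confidence region of diameter $\rho$ brings the time down to $L^{O(1+\log L/\log(1/\rho))}$.

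## 1 Introduction

A controller that must avoid failures while it learns has to plan against every model that its data have not ruled out. When the task involves obstacles or a choice of route, this is a non-concave maximin problem. Leurent, Efimov and Maillard [1] posed it for the system

$$\dot x=A(\theta)x+Bu+D\omega,\qquad \theta\in\mathcal C\subset\mathbb R^d, \tag{1}$$

with state $x\in\mathbb R^p$, control $u\in\mathcal U\subset\mathbb R^q$, disturbance $\omega\in\Omega\subset\mathbb R^r$ and confidence region $\mathcal C$. We hold controls and disturbances constant over unit time steps, which gives

$$x_{n+1}=F(\theta)x_n+G(\theta)u_n+W(\theta)\omega_n. \tag{2}$$

A *plan* is a sequence $\mathbf u\in\mathcal U^H$, and a *lottery* $\mu$ is a probability distribution over plans. Given rewards $R_n(x,\theta)\in[0,1]$, define the stagewise, robust and mixed objectives

$$V^s(\mathbf u)=\sum_{n=1}^H\inf_{\theta,\boldsymbol\omega}R_n,\qquad V^r(\mathbf u)=\inf_{\theta,\boldsymbol\omega}\sum_{n=1}^HR_n,\qquad V^m(\mu)=\inf_{\theta,\boldsymbol\omega}\ \mathbb E_{\mathbf u\sim\mu}\sum_{n=1}^HR_n,$$

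where $R_n$ stands for $R_n(x_n,\theta)$. Their optimal values satisfy $V^s\le V^r\le V^m$.

The target in [1] is $V^r$, and the algorithm there maximises a lower bound on $V^s$. Its authors identify three losses:

1. Reachable sets are enclosed in boxes.
2. The constant parameter is treated as time-varying.
3. The infimum is moved inside the sum.

They eliminate these losses for finitely many deterministic models, but not for a continuous confidence region. In either case, their worst-case planning budget is exponential in the effective horizon. We ask whether the losses can be removed efficiently.

Our first contribution, in Section 2, is to identify the quantity that governs the answer. It is an integer $\chi$ computed from the poles, which bounds the effective dimension of the whole family of states $(x_n(\theta))_{\theta\in\mathcal C}$.

Our second contribution, in Section 3, is Algorithm 1. In fixed dimensions it runs in time $L^{O(\chi)}$. It removes the first two losses with a single plan, and all three with a lottery whose plans are all safe. Removing the third loss with a single plan is NP-hard.

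Our main result, in Section 4, is the following classification. The upper bounds hold for every family in the class. The lower bounds hold for two independent copies of every family in the class.

| Class | Controllable poles | Example | Complexity |
|---|---|---|---|
| I | finitely many | known poles, uncertain couplings | $L^{O(1)}$ |
| II | accumulate, but not on the imaginary axis | friction in $[\frac12,1]$ | $\exp\Theta(\log^2L)$ |
| III | approach the axis within cones | friction in $[0,1]$ | $\exp\Theta(\log^3L)$ |
| IV | approach the axis tangentially | undamped oscillator of uncertain frequency | NP-hard |

Finally, Section 5 determines how the planning time falls as estimation shrinks $\mathcal C$.

**Notation.** Norms are Euclidean or operator norms. For $a,z$ in the open unit disc, let $b_a(z)=(z-a)/(1-\bar az)$ and $\psi(z,a)=|b_a(z)|$. A *Blaschke product* of degree $m$ is a product of $m$ factors $b_a$.

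> **Algorithm 1: Ensemble Prediction and Control**
>
> 1. Replace $\mathcal U,\Omega,\mathcal C$ by nets $\mathcal U',\Omega',\mathcal C'$ of mesh $\eta=L^{-14}$ contained in them.
> 2. Build a layered *control graph*. A node is a vector $y=(y_\theta)_{\theta\in\mathcal C'}$, and the root has $y_\theta=x_0$. Its child under $u\in\mathcal U'$ is $(F(\theta)y_\theta+G(\theta)u)_\theta$. At each depth, keep a maximal $\eta$-separated set of children for the norm $\max_\theta\|y_\theta\|$. Redirect each edge to the nearest child kept.
> 3. For each $\theta\in\mathcal C'$, build a *disturbance graph* in the same way, with root $0\in\mathbb R^p$ and children $F(\theta)z+W(\theta)\omega$ for $\omega\in\Omega'$.
> 4. Delete $y$ if the state $y_\theta+z$ has clearance below $1/(2L)$ for some $\theta$ and some node $z$ of the same depth in the disturbance graph of $\theta$.
> 5. On the remaining graph, solve a longest-path problem for $V^s$ and the linear program (5) for $V^m$.

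### 1.1 Related Work

**Continuous states.** The closest work is [1], which combines interval prediction [2] with optimistic tree search [3]. For known dynamics, searching a discretised or pruned reachable set is classical [4] and remains an active subject [5]. Ensemble control steers a continuum of models with one input [6]. Recent work there analyses risk-averse formulations [7] and sample approximations [8]. Classical NP-hardness results in robust control let the number of parameters grow [9]. In our lower bounds the family is fixed, and two parameters suffice. We know of no earlier complexity classification for this problem.

**Finite states.** Robust Markov decision processes are hard without rectangularity [10, 11]. Hsu, Lee and Rong [12] bound the cost of partially observed planning by a covering number of the reachable beliefs, and our merging step follows the same principle. Golowich, Moitra and Rohatgi [13] prove a quasi-polynomial upper bound and a conditional lower bound for observable POMDPs. Their algorithm rests on filter stability, which has no counterpart for a constant parameter under an open-loop plan.

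**Tools.** Fisher and Micchelli [14] express widths of classes of analytic functions through Blaschke products, and Zames [15] studied the metric entropy of linear systems. Our linear program follows the sequence-form idea of [16]. The hardness of deterministic maximin choices and the benefit of randomising are known in combinatorial optimisation [17, 18]. Our reductions use a standard block encoding of graph colouring [19, 20] and Blaschke interpolation [21].

## 2 State Prediction

Obstacles are described by *clearance* functions $g_n(x,\theta)$, such as signed distances. A plan has clearance $c$ if $g_n(x_n,\theta)\ge c$ for all $1\le n\le H$, all $\theta$ and all $\boldsymbol\omega$. It is *safe* if it has positive clearance.

**Assumption 1 (Size).** An integer $L\ge3$ satisfies the following.

- The numbers $p,q,r,d,H$ are at most $L$.
- The point $x_0$ and the compact sets $\mathcal U,\Omega,\mathcal C$ lie in balls of radius $L$ about the origin.
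- On $\mathcal C$, the maps $F,G,W$ have norms and Lipschitz constants at most $L$, and $\|F(\theta)^n\|\le L$ for $n\le H$.
- The functions $R_n$ and $g_n$ are $L$-Lipschitz.

All these maps can be evaluated to accuracy $\eta$ in time $(L/\eta)^{O(1)}$. An $\eta$-net of each of the three sets can be listed in time $(L/\eta)^{O(\text{dimension})}$. The target accuracy is $\varepsilon=1/L$.

This format includes discounting: take $R_n=\gamma^nR$ and truncate at $H=\lceil(1-\gamma)^{-1}\ln\frac1{\varepsilon(1-\gamma)}\rceil$.

Conversely, dependence on $n$ and $\theta$ can be removed. Append the uncontrolled states $\dot e=0$, $\dot c=e$ and $\dot\tau=\theta e$, started at $(1,0,0)$. With $H\ge2$ and $\gamma=1-1/H$, set

$$R(x,c,\tau)=\sum_{n=1}^H\gamma^{H-n}\max(0,1-|c-n|)\,R_n(x,\tau/n).$$

The discounted return equals $\gamma^H\sum_nR_n$, and $\gamma^H\ge1/4$. Our lower bounds therefore also apply to discounted rewards that depend only on the state, as in [1].

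**Definition 1 (Spectral order).** Let $E$ be the union over $\theta\in\mathcal C$ of the eigenvalues of $F(\theta)$ on the controllable subspace of $(F(\theta),G(\theta))$. Put $\beta=L^{-2/H}$. The *spectral order* $\chi\ge1$ is the least degree of a non-constant Blaschke product whose modulus is at most $1/L$ on $\beta E$.

The product $z^H$ qualifies, so $\chi\le H$. Let $y_n(\mathbf u,\theta)$ denote the state of (2) without disturbance.

**Lemma 1 (Few distinguishable plans).** *Fix $n\le H$. Suppose that any two plans in a collection satisfy $\max_\theta\|y_n(\mathbf u,\theta)-y_n(\mathbf u',\theta)\|\ge L^{-15}$. Then the collection has at most $L^{O(pq\chi)}$ elements.*

To evaluate $\chi$, we fix the family.

**Assumption 2 (Structure).** The map $A(\theta)$ is affine, and $A(\cdot),B,D$ have rational coefficients. The set $\mathcal C$ is compact and semialgebraic over $\mathbb Q$, and $\mathcal U=[-1,1]^q$. Every eigenvalue $s$ of every $A(\theta)$ satisfies $\operatorname{Re}s\le0$ and $|s|\le1$.

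The condition $|s|\le1$ says that sampling is fast enough. Schur triangularisation gives $\|e^{tA(\theta)}\|=O((1+t)^{p-1})$ uniformly, so the growth condition of Assumption 1 holds with $L$ polynomial in $H$. No Metzler form or common Lyapunov function is required. Under Assumption 2, implicit constants may depend on the family.

**Definition 2 (Classes).** Let $S$ be the union over $\theta\in\mathcal C$ of the eigenvalues of $A(\theta)$ on the controllable subspace of $(A(\theta),B)$. The family is in

- class I if $S$ is finite;
- class II if $S$ is infinite and has no accumulation point on the imaginary axis;
- class III if $S$ has accumulation points $\mathrm i\nu$ on that axis, and near each of them every $s\in S$ satisfies $|\operatorname{Im}s-\nu|\le c|\operatorname{Re}s|$ for some constant $c$;
- class IV otherwise.

**Proposition 1 (Order of each class).** *The spectral order is $O(1)$ in class I, $O(\log L)$ in class II and $O(\log^2L)$ in class III.*

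## 3 Robust Control

Write $V^s_\varepsilon,V^r_\varepsilon,V^m_\varepsilon$ for the optimal values when only plans of clearance $\varepsilon$ are allowed.

**Theorem 1 (Planning without conservatism).** *Under Assumption 1, Algorithm 1 runs in time $L^{O(d+r+pq\chi)}$. Either it reports correctly that no plan has clearance $\varepsilon$, or it returns both of the following.*

1. *A safe plan $\mathbf u$ and a number $v^s$ with $V^s(\mathbf u)\ge v^s\ge V^s_\varepsilon-\varepsilon$.*
2. *A lottery $\mu$ over safe plans and a number $v^m$ with*
$$V^m(\mu)\ \ge\ v^m\ \ge\ V^m_\varepsilon-\varepsilon\ \ge\ V^r_\varepsilon-\varepsilon .$$

Safety holds for every draw from the lottery and every disturbance. The return is guaranteed in expectation over the draw, for disturbances that do not depend on it.

A discontinuous reward $R\in[0,1]$ can be replaced by $\inf_y\{R(y)+L\|x-y\|_\infty\}$. This function is $L$-Lipschitz, and lies between $R(x)$ and the infimum of $R$ over the box of radius $1/L$ around $x$. It can be evaluated with the box minimisation that [1] also uses. The certificates then remain valid for $R$, and the benchmark is evaluated at spatial resolution $1/L$.

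The lottery in Theorem 1 is necessary.

**Proposition 2 (Single plans).** *For a fixed family of class I, it is NP-hard to distinguish $\sup_{\mathbf u}V^r(\mathbf u)=0$ from $\sup_{\mathbf u}V^r(\mathbf u)\ge1$, with $L$ polynomial in the input length.*

## 4 Lower Bounds

We prove hardness for a task that is easier than optimising any of the three objectives. *Weak planning* asks for any number in $[V^s-\varepsilon,\,V^m+\varepsilon]$, on instances with no disturbance, no clearance constraint and only a terminal reward.

The *double* of a family consists of two uncoupled copies, with separate controls and parameter set $\mathcal C\times\mathcal C$. It belongs to the same class. We use the Exponential Time Hypothesis (ETH) through one consequence: 3-colourability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ [19].

**Theorem 2 (Classification).** *Fix any family satisfying Assumption 2. For this family and its double, Algorithm 1 runs in time $L^{O(1)}$ in class I, $\exp O(\log^2L)$ in class II and $\exp O(\log^3L)$ in class III. Conversely, weak planning for the double*

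- *has no $\exp o(\log^2L)$ algorithm in class II, under ETH;*
- *has no $\exp o(\log^3L)$ algorithm in class III, under ETH;*
- *is NP-hard in class IV, with $L$ polynomial in the input length.*

A single input can store different information in different models. At each of $k$ well-separated poles it can write about $\log L$ bits independently. The adversary chooses one model for each copy, and so inspects any two of the stored blocks. This is enough to check a colouring of about $k\log L$ vertices.

The first example of [1] is a planar point mass with unknown friction, which is the double of

$$\dot\xi=v,\qquad\dot v=-\theta v+u,\qquad |u|\le1. \tag{3}$$

For this system, the reward need not depend on $\theta$.

**Theorem 3 (Unknown friction).** *Consider the planar point mass with a terminal reward that depends only on its four state coordinates. Under ETH, weak planning has complexity $\exp\Theta(\log^3L)$ for $\mathcal C=[0,1]^2$, and $\exp\Theta(\log^2L)$ for $\mathcal C=[\frac12,1]^2$.*

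As in Theorem 2, $\Theta$ means that the bound is attained and that its little-$o$ version is not.

## 5 Model Estimation

Data make planning cheaper because they confine the poles.

**Theorem 4 (Data against computation).**

1. *For a family of class I or II, replace $\mathcal C$ by a subset of diameter at most $\rho\le1/2$. Then Algorithm 1 runs in time $L^{O(1+\log L/\log(1/\rho))}$.*
2. *Let $\rho(L)\le1/2$ be non-increasing, rational and computable in time $L^{O(1)}$. Suppose that $K(L)=\log L/\log(1/\rho(L))\to\infty$. Under ETH, weak planning for the planar point mass with $\mathcal C=[\frac12,\frac12+\rho(L)]^2$ has no $L^{o(K(L))}$ algorithm.*

Under persistent excitation, the confidence ellipsoid of [1] has diameter $O(\sqrt{\log(N/\delta)/N})$ after $N$ samples. With a region of this size and fixed $\delta$, the planning time $\mathsf T$ therefore satisfies

$$\log\mathsf T\cdot\log N=O(\log^2L)\qquad(2\le N\le L).$$

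For every fixed $a>0$, a sample of size $L^a$ makes planning polynomial. For small $a$, this happens long before the diameter of the region falls to $\varepsilon$.

## Conclusion

The conservatism of interval-based planning can be removed while keeping every plan safe, and the controllable poles determine the cost. The results concern open-loop plans in the sense of the objective of [1]. A common feedback gain can be absorbed into $A(\theta)$, but switching gains and general feedback policies are not covered. The constants in our exponents are large, and we make no claim of practical speed. The lower bounds use continuous controls and two copies of the family. Whether they hold for a single scalar system remains open.

# Supplementary Material

**Outline.** Sections A.1 to A.3 prove the upper bounds. Sections A.4 to A.6 give the reductions, and Section A.7 proves the trade-off with data.

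## A Proofs

### A.1 Proof of Lemma 1

Fix $\theta$, and let $X$ be the restriction of $\beta F(\theta)$ to the complexified controllable subspace. Assumption 1 gives $\|F^j\|\le L^{1+j/H}$ for all $j\ge0$. Hence

$$\sum_{j\ge0}\|X^j\|\le\frac L{1-L^{-1/H}}\le L\Big(1+\frac H{\ln L}\Big)\le2L^2.$$

Let $\mathcal H^2$ be the Hardy space of power series with square-summable coefficients. Then

$$\|f(X)\|\le2L^2\|f\|_2\qquad(f\in\mathcal H^2). \tag{4}$$

**A common approximate annihilator.** Let $b_\star$ be a product as in Definition 1, and put $Y=b_\star(X)^{30}$. The eigenvalues of $Y$ have modulus at most $L^{-30}$. Blaschke products have $\mathcal H^2$ norm one, so (4) gives $\|Y^j\|\le2L^2$ for every $j$. By the Cayley–Hamilton theorem,

$$\|Y^p\|\le2L^2\sum_{j=1}^p\binom pjL^{-30j}\le4pL^{-28}\le L^{-25}.$$

Thus $b=b_\star^{30p}$, of degree $m=30p\chi$, satisfies $\|b(X)\|\le L^{-25}$ for all $\theta$ at once.

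**Projection.** Multiplication by $b$ is an isometry of $\mathcal H^2$ whose range has codimension $m$. Let $\Pi$ be the orthogonal projection onto the complement of this range. Every $f$ can be written as $\Pi f+b\tilde f$ with $\|\tilde f\|_2\le\|f\|_2$. Therefore

$$\|f(X)\|\le2L^2\big(\|\Pi f\|_2+L^{-25}\|f\|_2\big).$$

For $i\le q$, set $f_i^{\mathbf u}(z)=\sum_{j<n}\beta^{-j}u_{n-1-j,i}\,z^j$. Then $\|f_i^{\mathbf u}\|_2\le L^4$ and

$$y_n(\mathbf u,\theta)=F^nx_0+\sum_{i=1}^qf_i^{\mathbf u}(X)Ge_i .$$

It follows that

$$\|y_n(\mathbf u,\theta)-y_n(\mathbf u',\theta)\|\le2L^4\max_i\|\Pi f_i^{\mathbf u}-\Pi f_i^{\mathbf u'}\|_2+4L^{-17}.$$

For the plans in the collection, the vectors $(\Pi f_i^{\mathbf u})_{i\le q}$ are therefore $L^{-19}/4$-separated. They lie in a ball of radius $L^4$ in a normed space of real dimension $2qm$. Comparing volumes bounds their number by $(1+8L^{23})^{2qm}$. ∎

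### A.2 Proof of Proposition 1

We have $E\subset e^S$. Each of finitely many exceptional poles $\lambda$ can be handled by one factor $b_{\beta\lambda}$, which settles class I.

A set of $\psi$-diameter at most $1/2$ can be handled by placing $\lceil\log_2L\rceil$ zeros at one of its points. Other factors have modulus at most one, so it remains to count such sets in a cover of $\beta E$. We use $\psi(z,z')\le|z-z'|/(1-|z|)$.

In class II, all but finitely many poles lie in a fixed disc of radius less than one. Then $O(1)$ sets suffice.

In class III, the cone condition isolates the accumulation points on the axis from each other, so there are finitely many. All but finitely many $\lambda\in E$ then satisfy $|\lambda-\zeta|\le c(1-|\lambda|)$, for a constant $c$ and some $\zeta$ in a fixed finite subset of the unit circle. The point $z=\beta\lambda$ satisfies

$$|z-\zeta|\le(1+c)(1-|z|),\qquad 1-|z|\ge1/L.$$

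Only $O(\log L)$ shells $2^{-j-1}\le1-|z|\le2^{-j}$ contain such points. In each shell they are covered by $O(1)$ sets of Euclidean diameter $2^{-j-2}$, and these have $\psi$-diameter at most $1/2$. ∎

### A.3 Proof of Theorem 1

**Approximation.** All states satisfy $\|x_n\|\le L^2+2HL^3\le3L^4$. Suppose that $\theta$ and every $u_n,\omega_n$ are moved by at most $\eta$. The difference of the two trajectories follows a recursion with matrix $F(\theta)$ and forcing of norm at most $(3L^5+4L^2)\eta\le4L^5\eta$. It is thus at most $4L^7\eta$.

A triple $(\mathbf u',\theta',\boldsymbol\omega')$ on the nets determines a path $(y_n)$ in the control graph and a path $(z_n)$ in the disturbance graph of $\theta'$. Each redirection adds an error of at most $\eta$, which later steps amplify by at most $L$ in total. So $(y_n)_{\theta'}+z_n$ is within $2L^2\eta$ of the true state of that triple, and within $5L^7\eta$ of the state of any $\eta$-close triple.

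Each reward and clearance computed on the graphs is therefore correct to within $6L^{-6}$. Each return is correct to within $6L^{-5}<\varepsilon/4$.

**Safety.** Take a plan whose path survives step 4, and round any $(\theta,\boldsymbol\omega)$ to the nets. The estimate above shows that the plan has clearance $\varepsilon/4$.

Conversely, take a plan of clearance $\varepsilon$ and round it. Every node of a disturbance graph is reached by some disturbance sequence. All clearances tested along the rounded path are therefore at least $3\varepsilon/4$, and the path survives. In particular, if no path survives, no plan has clearance $\varepsilon$.

**Stagewise objective.** Give a surviving node $y$ of depth $n$ the weight $\min_{\theta,z}R_n(y_\theta+z,\theta)$. Let $v$ be the largest weight of a full path. Its plan has $V^s(\mathbf u)\ge v-\varepsilon/4$, and rounding gives $V^s_\varepsilon\le v+\varepsilon/4$. Return $v^s=v-\varepsilon/4$.

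**Mixed objective.** A lottery over surviving paths induces a unit flow $f$ from the root to depth $H$. Conversely, every such flow decomposes in polynomial time into a lottery over paths. Let $f(y)$ be the mass through $y$. Give a node $z$ of depth $n\ge1$ in the disturbance graph of $\theta$ the weight

$$w_f(z)=\sum_{y\text{ of depth }n}f(y)\,R_n(y_\theta+z,\theta),$$

which is linear in $f$. On the graphs, the worst expected return is the least weight of a full path in any disturbance graph. Its maximum over $f$ is the value of the linear program

$$\max_{f,\pi,v}\ v\quad\text{subject to}\quad\begin{cases}f\text{ is a unit flow},\\ v\le\pi(z)&\text{at each disturbance root},\\ \pi(z)\le w_f(z')+\pi(z')&\text{on each disturbance edge }z\to z',\\ \pi(z)=0&\text{at depth }H.\end{cases} \tag{5}$$

An optimal flow gives a lottery with $V^m(\mu)\ge v-\varepsilon/4$. Rounding any lottery over plans of clearance $\varepsilon$ gives a feasible flow, so $V^m_\varepsilon\le v+\varepsilon/4$. Return $v^m=v-\varepsilon/4$.

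**Running time.** By induction, every kept control node is the exact vector of states of some control sequence. Lemma 1 bounds each control layer by $L^{O(pq\chi)}$. A volume bound in $\mathbb R^p$ bounds each disturbance layer by $L^{O(p)}$. The nets have $L^{O(d+q+r)}$ points. All steps take time polynomial in these sizes.

For a finite-precision implementation, first round the data to accuracy $L^{-c}$ for a large absolute constant $c$. By the perturbation estimate above, states move by at most $\eta/4$. Kept nodes then come from plans whose true states are $\eta/2\ge L^{-15}$ apart, so Lemma 1 still applies. The additional errors fit in the slack between $6L^{-5}$ and $\varepsilon/4$. ∎

### A.4 Proof of Proposition 2

Take $\dot x=-x+u$ with $x_0=0$ and $|u|\le1$, and let $\mathcal C=[0,1]$. Since $|x|\le1$, the control $u_{n-1}=\pm1$ gives $\pm x_n\ge1-2/e>1/4$.

Consider a CNF formula with $H$ variables and $m$ non-tautological clauses. Let $\ell_{jn}\in\{1,-1,0\}$ be the sign of variable $n$ in clause $j$. Set

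$$R_n(x,\theta)=\min\Big\{1,\ \min_{j\le m}\max\big(2|m\theta-j|,\ 4\ell_{jn}x\big)\Big\}.$$

Suppose that the formula is satisfiable, and play the signs of a satisfying assignment. For each $\theta$, at most one $j$ has $2|m\theta-j|<1$. If there is none, all rewards equal one. Otherwise $R_n=1$ for any variable $n$ that satisfies clause $j$. So $V^r\ge1$.

Suppose that it is unsatisfiable. For any plan, declare variable $n$ true when $x_n>0$. Some clause $j$ is violated, and $\theta=j/m$ makes every reward zero. ∎

### A.5 Proof of Theorem 2

The upper bounds follow from Theorem 1 and Proposition 1. For the lower bounds, let $M$ be a sufficiently large integer, and put

$$T=M^2,\qquad\sigma=M^{-10},\qquad\ell=\lfloor\log_3M\rfloor,\qquad\Sigma=\{0,\dots,3^\ell-1\}.$$

The horizon is $T$. For $a\in\Sigma$, let $I_a=[(a-\frac12)\sigma,(a+\frac12)\sigma]$. Extend the first and last of these intervals to half-lines, so that they cover $\mathbb R$.

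We need three lemmas. The first reduces colouring to a property of one copy of the system.

**Lemma 2 (Gates).** *Let $k\le M$, and suppose that one copy with horizon $T$ has size $M^{O(1)}$. For $i\le k$ and $a\in\Sigma$, let $h_{i,a}(x,\theta)\ge0$ be $M^{O(1)}$-Lipschitz and computable to accuracy $\eta$ in time $(M/\eta)^{O(1)}$. Assume:*

- *(Read) For every plan and every $i$, there are $\theta$ and $a$ with $h_{i,a}(x_T,\theta)=0$.*
- *(Write) For every word $(a_i)\in\Sigma^k$, some plan has $h_{i,a}(x_T,\theta)\ge1$ for all $\theta$, all $i$ and all $a\ne a_i$.*

*Then 3-colourability on $k\ell$ vertices reduces, in time $M^{O(1)}$, to weak planning for the double with $L=M^{O(1)}$.*

*Proof.* Split the vertices into $k$ blocks of size $\ell$, and identify $\Sigma$ with the colourings of a block. Call $(i,a,j,b)$ a *conflict* in either of two cases:

- $i=j$ and $a\ne b$;
- some edge joins blocks $i$ and $j$, possibly equal, and $a$ and $b$ give its ends the same colour.

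A proper colouring has no conflict of the form $(i,a_i,j,a_j)$. If two words have no conflict of the form $(i,a_i,j,b_j)$, they are equal and form a proper colouring. There are at most $M^4$ conflicts. Define

$$R_T=\min\Big\{1,\ \min_{\text{conflicts }(i,a,j,b)}\max\big(h_{i,a}(x^1,\theta^1),\,h_{j,b}(x^2,\theta^2)\big)\Big\}.$$

If the graph has a proper colouring, write it in both copies. Every conflict has $a\ne a_i$ or $b\ne a_j$, so $R_T=1$ for all parameters. Thus $V^s=1$.

Otherwise, take any plan for the double. Property (Read) extracts one word from each copy. These words have a conflict, so $R_T=0$ for some $(\theta^1,\theta^2)$. By the perturbation estimate of A.3, the terminal reward is $M^{O(1)}$-Lipschitz in the parameters, uniformly over plans. A fixed net of $m=M^{O(1)}$ parameters therefore contains, for every plan, a point where $R_T\le1/2$. Averaging over this net gives $V^m\le1-1/(2m)$.

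Any admissible size $L>4m$ makes weak planning distinguish the two cases. ∎

Consider points $s_1,\dots,s_k$ with $|s_i|\le1$, $\operatorname{Re}s_i\le0$ and $\operatorname{Im}s_i\ge0$, where $k\le M$. Put $z_i=e^{s_i-1/M}$. Call the points *separated* if

$$\prod_{j\ne i}\psi(z_i,z_j)\ge1/M\qquad\text{for every }i.$$

We will use the identity

$$\psi(z,z')^{-2}=1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}. \tag{6}$$

**Lemma 3 (Interpolation).** *Let the $s_i$ be separated and let $y_i\in[0,M^{-4}]$. There is a real polynomial $U$ of degree less than $T-1$, with coefficients in $[-\frac12,\frac12]$, such that $|U(e^{s_i})|$ is within $M^{-20}$ of $y_i$ for every $i$. If all $s_i$ are real, the same holds for $U(e^{s_i})$ itself.*

*Proof.* The function $P_i=\prod_{j\ne i}b_{z_j}b_{\bar z_j}$ has real Taylor coefficients and vanishes at $z_j$ for $j\ne i$. All $z_j$ lie in the closed upper half-plane, so (6) gives $\psi(z_i,\bar z_j)\ge\psi(z_i,z_j)$. Hence $|P_i(z_i)|\ge M^{-2}$. For real points, $P_i(z_i)$ is positive.

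The function $f=\sum_iy_iP_i/|P_i(z_i)|$ satisfies $|f(z_i)|=y_i$, and $f(z_i)=y_i$ in the real case. It is bounded by $1/M$ on the disc, and so are its Taylor coefficients. Let $U$ consist of the terms of degree less than $T-1$ of $f(e^{-1/M}z)$. On the closed unit disc, the remainder is at most

$$M^{-1}\sum_{j\ge T-1}e^{-j/M}\le2e^{1-M}\le M^{-20}.\qquad∎$$

**Lemma 4 (Separated poles).** *Let $s(t)$, for $0<t\le t_0\le1$, be a curve with $|s|\le1$, $\operatorname{Re}s\le0$ and $\operatorname{Im}s\ge0$. There are explicit $t_1,\dots,t_k$ for which the points $s(t_i)$ are separated, in each of the following cases.*

- *(a) If $|s(t)-s(t')|\ge|t-t'|$, one can take $k=\lfloor\ln M/\ln(150/t_0)\rfloor$ and $t_i=it_0/(k+1)$.*
- *(b) If $\operatorname{Re}s(t)=-t$ and $t_0$ is fixed, one can take $k=\Theta(\log^2M)$ and $t_i\in[1/M,t_0/2]$.*
- *(c) If $\operatorname{Im}s(t)=\nu\pm t$ and $|\operatorname{Re}s(t)|\le t^{1+a}$, with the sign, $t_0$ and $a\in(0,1]$ fixed, one can take $k=\lfloor M^{a/2}\rfloor$ and $t_i\ge1/M$.*

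*Proof.* We have $e^s-e^{s'}=2e^{(s+s')/2}\sinh\frac{s-s'}2$, and $|\sinh w|\ge(2-\sinh1)|w|$ for $|w|\le1$. For large $M$, this gives $|z_i-z_j|\ge|s_i-s_j|/4$.

(a) We may assume $k\ge2$. Since $\psi(z,z')\ge|z-z'|/2$,

$$\prod_{j\ne i}\psi(z_i,z_j)\ge\Big(\frac{t_0}{8(k+1)}\Big)^{k-1}(i-1)!\,(k-i)!\ge\Big(\frac{t_0(k-1)}{16e(k+1)}\Big)^{k-1}\ge\Big(\frac{t_0}{150}\Big)^{k-1}\ge\frac1M.$$

(b) Put $Y(t)=\operatorname{artanh}e^{-t-1/M}$. By (6),

$$\psi(z_i,z_j)\ge\psi(|z_i|,|z_j|)=\tanh|Y(t_i)-Y(t_j)|.$$

On $[1/M,1/2]$ we have $|Y'(t)|=1/(2\sinh(t+1/M))\ge1/(8t)$. Let $\alpha=3/\ln M$, and take all $t_i=\frac{t_0}2e^{-8\alpha i}$, $i\ge1$, that are at least $1/M$. There are $\Theta(\log^2M)$ of them, and $|Y(t_i)-Y(t_j)|\ge\alpha|i-j|$. Therefore

$$-\ln\prod_{j\ne i}\psi(z_i,z_j)\le2\sum_{m\ge1}\ln\coth(\alpha m)\le\frac2\alpha\int_0^\infty\ln\coth x\,dx=\frac{\pi^2}{4\alpha}\le\ln M.$$

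(c) Let $\tau=M^{-1/2}$ and $t_i=i\tau/k$. Then $\tau/k\ge\tau^{1+a}\ge1/M$, so

$$1-|z_i|^2\le2(\tau^{1+a}+1/M)\le4\tau/k.$$

Also $|z_i-z_j|\ge|i-j|\tau/(4k)$. By (6), $\psi(z_i,z_j)^{-2}\le1+256/(i-j)^2$. The product of these bounds over $j\ne i$ is at most an absolute constant. ∎

We now turn to the given family.

**Choosing a curve of poles.** For $j\le q$, consider the triples $(s,\theta,w)$, with $\theta\in\mathcal C$ and $w$ a complex row vector, such that

$$wA(\theta)^mBe_j=s^m\qquad(m=0,\dots,p). \tag{7}$$

Equation (7) says that $w$ is a left eigenvector for $s$ on the subspace generated by $Be_j$, normalised by $wBe_j=1$. It then holds for every $m\ge0$. The controllable subspace is the sum of these $q$ invariant subspaces. So $s\in S$ exactly when (7) has a solution for some $j$. In particular, $S$ is semialgebraic.

We use the following standard facts of real algebraic geometry [22]. An accumulation point of a semialgebraic set is the limit of a semialgebraic curve in that set. Witnesses such as $(\theta,w)$ can be selected semialgebraically. A semialgebraic function of $t$ has a convergent Puiseux expansion at $0^+$.

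These give a fixed $j$ and a curve $(s(t),\theta(t),w(t))$, $0<t\le t_0$, satisfying (7), as follows.

- In class II, approach any accumulation point by a non-constant curve. One of $\operatorname{Re}s$ and $\operatorname{Im}s$ is strictly monotone near the limit. Reparametrising by it gives case (a).
- In class III, approach an accumulation point on the axis by a non-constant curve. The cone condition forces $\operatorname{Re}s<0$. Reparametrising by $-\operatorname{Re}s$ gives case (b).
- In class IV, there are $\nu$ and poles $s\to\mathrm i\nu$ along which $|\operatorname{Re}s|/|\operatorname{Im}s-\nu|\to0$. Apply curve selection to the graph of this ratio, and reparametrise by $t=|\operatorname{Im}s-\nu|$. By its Puiseux expansion, the ratio is at most $t^a$ for some $a\in(0,1]$ and all small $t$. This is case (c).

After shrinking $t_0$ and conjugating if necessary, $\operatorname{Im}s(t)\ge0$. The Puiseux expansions bound the curve and its derivative by $O(t^{-c})$ for some $c$. The curve can be defined over the real algebraic numbers and does not depend on $M$. For $t\ge1/M$ it can therefore be evaluated to accuracy $\eta$ in time $(M/\eta)^{O(1)}$.

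Lemma 4 now provides separated poles $s_i$ with witnesses $(\theta_i,w_i)$ and $\|w_i\|\le M^{O(1)}$.

**Building the gates.** Start from $x_0=0$. Uniformly over plans, the map $\theta\mapsto w_ix_T(\theta)$ is $M^{c_0}$-Lipschitz for some constant $c_0$. Put $\Delta=\sigma M^{-c_0}/8$ and

$$h_{i,a}(x,\theta)=\max\Big(\frac{\|\theta-\theta_i\|}\Delta,\ \frac4\sigma\operatorname{dist}(|w_ix|,I_a)\Big).$$

Property (Read) holds with $\theta=\theta_i$, because the intervals cover $\mathbb R$.

For (Write), use only input $j$, and identify its values with the polynomial $U(z)=\sum_{m<T}u_{T-1-m}z^m$. By (7),

$$w_ix_T(\theta_i)=\Gamma(s_i)U(e^{s_i}),\qquad\text{where }\Gamma(s)=\int_0^1e^{st}\,dt.$$

We have $\frac14\le|\Gamma(s_i)|\le1$, since $|\Gamma(s)-1|\le e-2$ for $|s|\le1$. Apply Lemma 3 with $y_i=a_i\sigma/|\Gamma(s_i)|\le4M^{-9}$.

If $\|\theta-\theta_i\|\ge\Delta$, then $h_{i,a}\ge1$. Otherwise $|w_ix_T(\theta)|$ is within $\sigma/8+M^{-20}\le\sigma/4$ of $a_i\sigma$. It is then at distance at least $\sigma/4$ from every $I_a$ with $a\ne a_i$, and again $h_{i,a}\ge1$.

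**Conclusion.** Lemma 2 encodes graphs with $\Theta(\log^2M)$ vertices in class II, $\Theta(\log^3M)$ in class III and $M^{\Omega(1)}$ in class IV. Given an $n$-vertex graph, take the least power of two $M$ that suffices, and pad the graph with isolated vertices.

In classes II and III, the reduction takes time $M^{O(1)}=2^{o(n)}$. An algorithm with the excluded running time would decide 3-colourability in time $2^{o(n)}$. In class IV, $M$ is polynomial in $n$, which gives NP-hardness. ∎

### A.6 Proof of Theorem 3

For (3) with $\theta$ in an interval $\Theta\subset[0,1]$, we have $S=\{0\}\cup(-\Theta)$. The two families are in classes III and II, which gives the upper bounds.

For the lower bounds, take separated real poles $-\theta_i$. We use Lemma 4(b) when $\Theta=[0,1]$, and Lemma 4(a) with $s(t)=-\frac12-t$ when $\Theta=[\frac12,1]$. In both cases,

$$[\theta_i-M^{-2},\ \theta_i+M^{-2}]\subset\Theta. \tag{8}$$

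It remains to construct gates that depend only on $(\xi,v)$.

Start from $\xi_0=0$ and $v_0=M^7$. With $U$ and $\Gamma$ as in A.5, every plan and every $\theta\in[0,1]$ satisfy

$$v_T+\theta\xi_T=v_0+U(1),\qquad v_T=v_0e^{-\theta T}+\Gamma(-\theta)U(e^{-\theta}), \tag{9}$$

$$\xi_T\ge(1-e^{-1})v_0-T^2/2\ge v_0/2,\qquad|\partial_\theta v_T|\le v_0T+T^2/2\le2v_0T. \tag{10}$$

The first identity holds because $v+\theta\xi$ has time derivative $u$. Define

$$h_{i,a}(\xi,v)=\max\Big(M^{13}\,|v+\theta_i\xi-v_0|,\ \frac4\sigma\operatorname{dist}\big(v-v_0e^{-\theta_iT},\,I_a\big)\Big).$$

**Read.** By (9),

$$v_T+\theta_i\xi_T-v_0=U(1)+(\theta_i-\theta)\xi_T.$$

We have $|U(1)|\le M^2$. At $\theta=\theta_i\pm M^{-2}$, the last term has opposite signs and modulus at least $M^5/2$. By continuity and (8), the expression vanishes at some $\theta\in\Theta$. For this $\theta$, some $a$ gives $h_{i,a}=0$.

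**Write.** By (8), $\theta_i\ge M^{-2}$. Apply Lemma 3 with

$$y_i=\frac{a_i\sigma}{\Gamma(-\theta_i)(1-e^{-\theta_i})}\le8M^{-7},$$

and call the resulting polynomial $\tilde U$. Then $U=(1-z)\tilde U$ has degree less than $T$ and coefficients in $[-1,1]$, so it is a plan. It satisfies $U(1)=0$. By (9), $v_T(\theta_i)-v_0e^{-\theta_iT}$ is within $M^{-20}$ of $a_i\sigma$.

Suppose that the first term of $h_{i,a}$ is less than one at some $\theta$. Then $|\theta-\theta_i|\,\xi_T<M^{-13}$, and (10) gives

$$|v_T(\theta)-v_T(\theta_i)|\le2v_0T\cdot\frac{2M^{-13}}{v_0}=4M^{-11}\le\sigma/8.$$

The second term is therefore at least one whenever $a\ne a_i$.

Lemma 2 and the conclusion of A.5 complete the proof. ∎

### A.7 Proof of Theorem 4

**Part 1.** Apart from finitely many fixed values, $E$ lies in a fixed disc of radius less than one. Choose $\theta_0$ in the smaller region. For any $\theta$ in that region and any eigenvalue $\lambda$ of $F(\theta)$,

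$$|\det(\lambda I-F(\theta_0))|=|\det(\lambda I-F(\theta_0))-\det(\lambda I-F(\theta))|=O(\rho).$$

Hence $\lambda$ is within $O(\rho^{1/p})$ of an eigenvalue of $F(\theta_0)$.

For $\rho$ below a constant, the non-exceptional part of $\beta E$ thus splits into at most $p$ sets of $\psi$-diameter at most $\rho^{1/(2p)}$. Placing $\lceil2p\ln L/\ln(1/\rho)\rceil$ zeros in each gives $\chi=O(1+\log L/\log(1/\rho))$. For larger $\rho$, Proposition 1 gives the same bound. Theorem 1 concludes.

**Part 2.** The construction of A.6 uses only separation and (8). It has size $L=M^c$ for an integer $c$ that does not depend on the interval $\Theta$. Put $\rho=\rho(M^c)$ and $\Theta=[\frac12,\frac12+\rho]$.

Lemma 4(a), with $s(t)=-\frac12-t$ and $t_0=\rho$, gives

$$k=\lfloor\ln M/\ln(150/\rho)\rfloor=\Theta(K(L))$$

separated poles. Since $K(L)\to\infty$, we have $\rho=M^{-o(1)}$, and (8) holds for large $M$. The construction therefore encodes graphs with $\Theta(K(L)\log L)$ vertices.

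Given an $n$-vertex graph, take the least power of two $M$ that suffices. Because $\rho$ is non-increasing, doubling $M$ multiplies $K(L)\log L$ by at most a constant. Hence $K(L)\log L=O(n)$ and $\log L=o(n)$. An $L^{o(K(L))}$ algorithm would then decide 3-colourability in time $2^{o(n)}$, contradicting ETH. ∎
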